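\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\newcommand{\N}{{\mathbb{N}}}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\CC}{{\mathcal{C}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\begin{document}
\title[Bounded gaps in the action spectrum]{Bounded gaps in the action spectrum of a delay variational problem of pendulum type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We consider delay Lagrangians which are periodic in time and space, differ from $\frac12|x'|^2$ by a bounded term, and satisfy standard differentiability, growth and convexity conditions. If the minimizers of period $1$ are isolated among the solutions of period $1$, then for every integer $k\ge1$ the actions of the $k$-periodic solutions of the Euler-Lagrange equation fill an interval of length proportional to $k$, up to gaps bounded independently of $k$. Hence every such Lagrangian has at least $ck$ solutions of period $k$ (not necessarily minimal) for every $k$, where $c>0$.
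\end{abstract}
\maketitle
\noindent{\bf MSC2020-AMS:} 34K13, 49K21, 37J46, 58E05.

\section{Introduction}
For each integer $k\ge1$ we study the problem
\[
(P_k)
\left\{
\begin{array}{cl}
\text{Find the critical points of} & J_k(x):=\int_0^k F(t,x_t,x'(t))\,dt\\
\text{when} & x\in H^1_{\rm loc}(\R,\R^n)\\
\null & x(t+k)=x(t)\ \text{ for all } t.
\end{array}
\right.
\]
Here $x_t(\theta):=x(t+\theta)$ for $\theta\in[-r,0]$, and $r>0$ is fixed. The Lagrangian is of pendulum type: it is $1$-periodic in $t$, it is invariant under the translations of $x$ by $\Z^n$, and $F-\frac12|x'|^2$ is bounded. Blot and Kon\'e \cite{BK} found the Euler-Lagrange equation of functionals depending on a segment $x_t$. It contains an advance as well as a delay, and in general it defines no flow. A typical case is
\begin{equation}\label{eq11}
x''(t)=\nabla_2U(t,x(t),x(t-r))+\nabla_3U(t+r,x(t+r),x(t)),
\end{equation}
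where $U$ is of class $C^1$ and $1$-periodic in each scalar variable.

Our purpose is to count the periodic solutions and to locate their actions. Assume that $F$ is also differentiable and uniformly convex in the velocity, in the sense of (A3) below, and that the minimizers of $J_1$ are isolated critical points. Let $m<m'$ be the two lowest critical values of $J_1$. We prove that, \emph{for every $k$, each closed subinterval of $[km,km']$ of length $C_0$ contains a critical value of $J_k$}, where $C_0$ does not depend on $k$. So the number of $k$-periodic solutions is at least linear in $k$. It follows that the number of solutions of integer period at most $N$ is at least a constant times $N^2$ for infinitely many $N$. The underlying fact is that the whole space of loops can be contracted without raising the action of any loop by more than $C_0$.

To our knowledge these results are new for $n\ge2$ even without delay. In that case the existence of infinitely many periodic solutions is the Lagrangian Conley conjecture, proven by Long \cite{Lo}, Lu \cite{Lu} and Mazzucchelli \cite{Ma}; see also Hein \cite{He}. These works allow more general kinetic energies or configuration spaces than ours. They use the iteration theory of the index of the linearized flow, and the growth usually obtained in this way is $N/\log N$ (\cite{GG2}, Section 2.2). For one degree of freedom, planar methods give more, see \cite{BOZ} and \cite{GG2}. For subharmonics obtained by a $\Z_p$-index see \cite{Ta}, and for the variational approach to Hamiltonian delay equations see \cite{AFS}. The nearest result on gaps that we know is that of Ginzburg and G\"urel \cite{GG1}, which provides pairs of orbits with bounded action difference along a sequence of iterates of a Hamiltonian diffeomorphism.

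Several ideas come from earlier work. Our contraction bounds the Morse-theoretic analogue of Usher's boundary depth \cite{Us}. Shelukhin \cite{Sh} combined a bound of this kind with Smith theory, for prime periods and on other phase spaces. Deforming a long loop one part at a time goes back to Bangert \cite{Ba}. Cutting and rearranging minimizers at a bounded cost is due to Burago \cite{Bu}, and was applied to Lagrangians by Tran and Yu \cite{TY}. The main new step is to make this cutting depend continuously on parameters.

The paper is organized as follows. Section 2 fixes the notation and recalls four topological tools. Section 3 states the results and comments on them. Section 4 contains the continuous cutting theorem. In Section 5 we use it to build almost minimizers which depend continuously on the data. Section 6 deals with the critical points and the sublevel sets of $J_k$. The proofs are completed in Section 7.

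\section{Notation and recalled results}
The norm $|\cdot|$ of $\R^n$ comes from an arbitrary scalar product, so that any constant mass matrix is allowed. We set $\CC:=C^0([-r,0],\R^n)$, $s^{\pm}:=\max\{\pm s,0\}$, and $\eta(s):=(1-|s|)^+$. Note that $\sum_{j\in\Z}\eta(s-j)=1$. For an integer $k\ge1$ and $w\in\Z^n$ we set
\[
\Lambda_{k,w}:=\{x\in H^1_{\rm loc}(\R,\R^n): x(t+k)=x(t)+w \text{ for all } t\},\qquad \Lambda_k:=\Lambda_{k,0},
\]
with the topology of $H^1([0,k],\R^n)$. The formula for $J_k$ makes sense on $\Lambda_{k,w}$. The group $\Z^n$ acts on $\Lambda_k$ by addition of constants, and this action commutes with the shift $(\sigma x)(t):=x(t+1)$. For a real function $f$ we write $f^a:=\{f\le a\}$; in particular $J_k^a:=\{x\in\Lambda_k:J_k(x)\le a\}$.

If $L\in\CC^*$ is represented by the vector measure $\mu$, we set, as in \cite{BK}, $\mathcal R_n(L)(\theta):=\mu([-r,\theta))$ for $\theta<0$ and $\mathcal R_n(L)(0):=\mu([-r,0])$. For $\phi\in H^1([-r,0],\R^n)$ an integration by parts gives
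\begin{equation}\label{eq21}
\langle L,\phi\rangle=\mathcal R_n(L)(0)\cdot\phi(0)-\int_{-r}^0\mathcal R_n(L)(\theta)\cdot\phi'(\theta)\,d\theta .
\end{equation}

\begin{lemma}\label{lem21}
Let $B$ be a nonempty compact convex subset of a finite-dimensional space and let $\Phi\in C^0(B\times[a,b],B)$. Then $\{(u,\tau):\Phi(u,\tau)=u\}$ has a connected subset which meets both $B\times\{a\}$ and $B\times\{b\}$.
\end{lemma}
This is Browder's continuation theorem \cite{Bro}.

\begin{lemma}\label{lem22}
Let $f,g:[0,1]\to[0,1]$ be continuous, piecewise affine, constant on no interval, and fix $0$ and $1$. Then there exist $\alpha,\beta\in C^0([0,1],[0,1])$ fixing $0$ and $1$ such that $f\circ\alpha=g\circ\beta$.
\end{lemma}
This is the mountain climbing theorem \cite{Ho}.

\begin{lemma}\label{lem23}
Let $f$ be a $C^1$ function on a complete Hilbert manifold which satisfies the Palais-Smale condition, and let $a<b$.
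\begin{itemize}
\item[(i)] If $[a,b]$ contains no critical value, then $f^a$ is a strong deformation retract of $f^b$. If a finite group of isometries preserves $f$, the deformation can be chosen equivariant.
\item[(ii)] If $a$ is the only critical value in $[a,b]$ and the critical points at level $a$ are finite in number, then $f^a$ is a strong deformation retract of $f^b$.
\end{itemize}
\end{lemma}
These are the usual deformation lemmas (\cite{Ch}, Chapter I).

\begin{lemma}\label{lem24}
Let $\sigma$ be a diffeomorphism of a smooth finite-dimensional manifold with boundary $Y$, with $\sigma^k={\rm id}$, and let $Y^\sigma$ be its fixed point set.
\begin{itemize}
\item[(i)] If $Y$ is compact, the Lefschetz number of $\sigma$ equals the Euler characteristic $\chi(Y^\sigma)$.
\item[(ii)] If $Y$ is contractible and $k$ is a power of a prime $p$, then $Y^\sigma$ has the mod $p$ homology of a point.
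\end{itemize}
\end{lemma}
After an equivariant triangulation \cite{Il}, (i) follows from the Hopf trace formula and (ii) is Smith's theorem (\cite{Br}, Section VII.10).

\section{The main results}
We use the following assumptions.
\begin{itemize}
\item[(A1)] $F\in C^0(\R\times\CC\times\R^n,\R)$, and $F(t+1,\phi,v)=F(t,\phi+w,v)=F(t,\phi,v)$ for all $w\in\Z^n$.
\item[(A2)] $V(t,\phi,v):=F(t,\phi,v)-\frac12|v|^2$ satisfies $|V|\le M$ for some constant $M$.
\item[(A3)] The partial Fr\'echet differentials $D_2F$ and $D_3F$ exist and are continuous, and there are $K,\kappa>0$ such that $\Vert D_2F\Vert\le K(1+|v|^2)$, $|D_3F|\le K(1+|v|)$, and
\[
(D_3F(t,\phi,v)-D_3F(t,\phi,\tilde v))\cdot(v-\tilde v)\ge\kappa|v-\tilde v|^2 .
\]
\item[(A4)] Each minimizer of $J_1$ on $\Lambda_1$ is an isolated critical point of $J_1$.
\end{itemize}
The Lagrangian $\frac12|v|^2+U(t,\phi(0),\phi(-r))$ of (\ref{eq11}) satisfies (A1, A2, A3).

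We write $D_iF[t]:=D_iF(t,x_t,x'(t))$. A \emph{solution} is a function $x\in C^1(\R,\R^n)$ which satisfies the equation of \cite{BK} on the whole line:
\begin{equation}\label{eq31}
\frac{d}{dt}\Big[D_3F[t]-\int_t^{t+r}\mathcal R_n(D_2F[s])(t-s)\,ds\Big]=\mathcal R_n(D_2F[t])(0).
\end{equation}
Under (A1, A2, A3) the $k$-periodic solutions are the critical points of $J_k$ on $\Lambda_k$, and $m_k:=\min_{\Lambda_k}J_k$ exists (Section 6). These solutions are periodic in $\R^n$, hence contractible in $\R^n/\Z^n$. We set $m:=m_1$.

In all the statements, $C_0>0$ is one and the same constant. It depends only on $n$, the norm $|\cdot|$, $r$ and $M$.

\begin{theorem}\label{th31}
Under (A1, A2, A3, A4), $J_1$ has a smallest critical value $m'>m$. For every integer $k\ge1$, each closed interval of length $C_0$ contained in $[km,km']$ contains the action $J_k(x)$ of a $k$-periodic solution $x$. In particular, the actions of the $k$-periodic solutions take at least
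\[
1+\frac{m'-m}{C_0}\,k
\]
distinct values in $[km,km']$.
\end{theorem}

We identify a solution $x$ with the solutions $\sigma^jx+w$, where $j\in\Z$ and $w\in\Z^n$. Let $P(k)$ be the number of classes of $k$-periodic solutions. Let $\Pi(N)$ be the number of classes of solutions which have a positive integer period at most $N$. Both numbers may be infinite.

\begin{corollary}\label{cor32}
Under (A1, A2, A3) there exists $c>0$ such that
\[
P(k)\ge ck\quad\text{for every }k\ge1,\qquad \limsup_{N\to\infty}\frac{\Pi(N)}{N^2}\ge\frac{3c}{\pi^2}.
\]
\end{corollary}

For powers of primes the actions can be located without (A4). We set
\[
m_*:=\inf_{k\ge1}\frac{m_k}{k},\qquad m^*:=\sup_{q\in\R^n}\inf\{J_1(x):x\in\Lambda_1,\ x(0)=q\},
\]
so that $m_*\le m\le m^*$.

\begin{theorem}\label{th33}
Assume (A1, A2, A3). If $k$ is a power of a prime, each closed interval of length $C_0$ contained in $[m_k,km^*]$ contains the action of a $k$-periodic solution. Moreover one of the following assertions holds.
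\begin{itemize}
\item[(i)] Every $q\in\R^n$ is the value at $0$ of a $1$-periodic solution which minimizes $J_k$ on $\Lambda_k$ for all $k$.
\item[(ii)] $m_*<m^*$, and the mean actions $J_k(x)/k$ of the $k$-periodic solutions, $k\ge1$, are dense in $[m_*,m^*]$.
\end{itemize}
\end{theorem}

These results rest on the next theorem, which needs neither differentiability nor convexity. Its first part concerns the problem with fixed ends of \cite{BK}, posed in $H^1$:
\[
(P)\qquad\text{minimize } J(x):=\int_0^TF(t,x_t,x'(t))\,dt\quad\text{when } x_0=\psi,\ x(T)=\zeta .
\]

\begin{theorem}\label{th34}
Under (A1, A2) the following assertions hold.
\begin{itemize}
\item[(i)] There is a family of arcs $X_{T,\xi,\zeta}\in H^1([0,T],\R^n)$ joining $\xi$ to $\zeta$, for $T\ge1$ and $\xi,\zeta\in\R^n$, with two properties. The derivative $X'_{T,\xi,\zeta}$, extended by $0$, depends continuously on $(T,\xi,\zeta)$ in $L^2(\R,\R^n)$. For every $\psi\in\CC$, the arc $X_{T,\psi(0),\zeta}$ preceded by $\psi$ satisfies $J\le\inf(P)+C_0$.
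\item[(ii)] For all $k\ge1$ and $w\in\Z^n$ there is $\mathcal H\in C^0(\Lambda_{k,w}\times[0,1],\Lambda_{k,w})$ such that $\mathcal H(\cdot,0)$ is the identity, $\mathcal H(\cdot,1)$ is constant, and
\[
J_k(\mathcal H(x,\tau))\le J_k(x)+C_0\quad\text{for all }(x,\tau).
\]
\end{itemize}
\end{theorem}

The linear count of actions in Theorem \ref{th31} has the best possible order. Take $n=1$ and $F=\frac12v^2+(1-\cos2\pi\phi(0))/4\pi^2$. Then $u:=2\pi x-\pi$ solves $u''=-\sin u$, whose period increases strictly from $2\pi$ to $\infty$ with the amplitude. So (A4) holds, and $J_k$ has at most $2+k/2\pi$ critical values on $\Lambda_k$. In particular $C_0$ cannot be replaced by a quantity which tends to $0$ as $k\to\infty$.

The results have three limits. The period $k$ is not claimed to be minimal. The quadratic bound for $\Pi$ is proven only along a sequence of values of $N$. Finally, (A2) excludes a mass matrix which depends on the position.

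\section{Chains of intervals}
In this section $D\in C^0([0,\ell],\R^d)$ satisfies $D(0)=D(\ell)$. A \emph{chain} is a finite ordered list $c$ of intervals $[a_i,b_i]\subset[0,\ell]$. The intervals may overlap, be repeated, or be reduced to a point. We set
\[
L(c):=\sum_i(b_i-a_i),\qquad \Sigma(c):=\sum_i(D(b_i)-D(a_i)),
\]
and $\#c$ is the number of indices $i$ such that $a_i<b_i$. The juxtaposition of lists is written as a sum. A family of chains is \emph{continuous} when it is a list of fixed size whose end points are continuous functions of the parameter.

\begin{theorem}\label{th41}
There is an integer $N_d$, depending only on $d$, with the following property. For all $D$ as above and all $\epsilon>0$ there is a continuous family of chains $c(\mu)$, $\mu\in[0,\ell]$, such that
\[
L(c(\mu))=\mu,\qquad |\Sigma(c(\mu))|\le\epsilon,\qquad \#c(\mu)\le N_d .
\]
\end{theorem}

For a single value of $\mu$, a result of this type is due to Stromquist and Woodall \cite{SW}. The point here is the continuity in $\mu$, with $N_d$ independent of $D$ and $\epsilon$.

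We set $N_0:=4(d+3)$. Let $c$ be a chain with $N_0$ entries. For $u\in[0,N_0]$ let $p_i(u):=a_i+(b_i-a_i)\min\{1,(u-i+1)^+\}$, so that the intervals of $c$ are run through one after the other. For $0\le\alpha\le\beta\le N_0$, the \emph{portion} $c[\alpha,\beta]$ is the chain with entries $[p_i(\alpha),p_i(\beta)]$. It is continuous in $(\alpha,\beta)$, and $\#c[\alpha,\beta]\le\beta-\alpha+2$. The quantities $L$ and $\Sigma$ are additive on adjacent portions.

\begin{lemma}\label{lem42}
Let $c$ be a chain with $N_0$ entries and $\Sigma(c)=0$. One can cut $c$ into $d+3$ consecutive portions and distribute them between two chains $c^+$ and $c^-$, so that $\Sigma(c^\pm)=0$, $L(c^\pm)=L(c)/2$ and $\#c^\pm\le N_0$.
\end{lemma}
\begin{proof}
We use the Borsuk-Ulam proof of the Hobby-Rice theorem \cite{HR}. We set
\[
g(u):=(\Sigma(c[0,u]),L(c[0,u]),u)\in\R^{d+2}.
\]
For $z$ in the unit sphere of $\R^{d+3}$ let $u_i:=N_0(z_1^2+\dots+z_i^2)$ and $u_0:=0$. The mapping $z\mapsto\sum_i{\rm sgn}(z_i)(g(u_i)-g(u_{i-1}))$ is continuous and odd, so it has a zero. We put $c[u_{i-1},u_i]$ in $c^+$ if $z_i\ge0$, and in $c^-$ otherwise. The first two components of $g$ give the two equalities. The last one gives $\#c^\pm\le N_0/2+2(d+3)=N_0$.
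\end{proof}

By deleting or adding entries reduced to a point, we regard $c^\pm$ as chains with $N_0$ entries. Let $\mathcal G_0$ consist of the chain $([0,\ell])$, completed in the same way, and let $\mathcal G_{j+1}$ consist of the chains $c^\pm$ for $c\in\mathcal G_j$. The chains of $\mathcal G_j$ satisfy $\Sigma=0$ and $L=2^{-j}\ell$. We introduce the compact sets
\[
S_j:=\{\pm\Sigma(c[\alpha,\beta]):c\in\mathcal G_j,\ 0\le\alpha\le\beta\le N_0\}.
\]
A portion of $c^\pm$ is made of at most $d+3$ portions of $c$. A portion of $c$ is made of at most $d+3$ portions of $c^+$ or $c^-$. Hence all the $S_j$ span the same subspace $E$ of $\R^d$. If $E=\{0\}$, then $D$ is constant and Theorem \ref{th41} is trivial, so we exclude this case. Let $\Vert\cdot\Vert_j$ be the norm on $E$ whose unit ball is the convex hull of $S_j$. The same remarks give
\begin{equation}\label{eq41}
\Vert u\Vert_j\le(d+3)\Vert u\Vert_{j+1},\qquad \Vert u\Vert_{j+1}\le(d+3)\Vert u\Vert_j .
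\end{equation}

\begin{lemma}\label{lem43}
For each $j$ there is a family of chains $A_j(u)$, $u\in E$, continuous on bounded sets, such that $\#A_j(0)=0$, each interval of $A_j(u)$ has length at most $2^{-j}\ell$, and
\[
\Vert\Sigma(A_j(u))-u\Vert_j\le3d,\qquad \#A_j(u)\le2dN_0(1+\Vert u\Vert_j).
\]
\end{lemma}
\begin{proof}
Let $s=\Sigma(c[\alpha,\beta])$ with $c\in\mathcal G_j$. For $\theta\in[0,1]$ we set
\[
B_s^+(\theta):=c[\alpha,\alpha+\theta(\beta-\alpha)],\qquad
B_s^-(\theta):=c[0,\theta\alpha]+c[\beta,\beta+\theta(N_0-\beta)].
\]
Since $\Sigma(c)=0$, we have $\Sigma(B_s^\pm(1))=\pm s$. For $\theta>1$ we set
\[
B_s^\pm(\theta):=\sum_{h\ge0}B_s^\pm(\min\{1,(\theta-h)^+\}).
\]
The terms with $h\ge\theta$ consist of points, so on a bounded range of $\theta$ we may keep a fixed finite number of terms. At most one term has an argument different from $0$ and $1$. Therefore, for all $\theta\ge0$,
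\[
\Vert\Sigma(B_s^\pm(\theta))\mp\theta s\Vert_j\le3,\qquad \#B_s^\pm(\theta)\le2N_0(1+\theta).
\]
Among the bases of $E$ made of such vectors $s$, we choose one, $(s_i)$, whose determinant has the largest absolute value. By Cramer's rule the coordinates of an element of $S_j$ lie in $[-1,1]$. Hence $u=\sum_iu_is_i$ implies $|u_i|\le\Vert u\Vert_j$. The family $A_j(u):=\sum_i\big(B_{s_i}^+(u_i^+)+B_{s_i}^-(u_i^-)\big)$ has the required properties.
\end{proof}

\begin{lemma}\label{lem44}
There is $N_1$, depending only on $d$, such that for all $\epsilon>0$ there is a continuous family of chains $\gamma(\tau)$, $\tau\in[0,1]$, with
\[
L(\gamma(0))=0,\quad L(\gamma(1))\ge\ell,\quad |\Sigma(\gamma(\tau))|\le\epsilon,\quad \#\gamma(\tau)\le N_1 .
\]
\end{lemma}
\begin{proof}
We set $R:=3d(d+4)$ and $N_1:=1+4dN_0(1+(d+3)(R+1))$. We choose $h\ge1$ so large that the oscillation of $D$ on any interval of length $2^{-h}\ell$ is at most $\epsilon/N_1$. For $u\in E$ and $\tau\in[-1,h]$ we set
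\[
c(u,\tau):=([0,\tau^-\ell])+\sum_{j=0}^hA_j\big(\eta(\tau^+-j)\,u\big).
\]
When $\tau\in[j,j+1]$ with $0\le j<h$, only the terms of indices $j$ and $j+1$ contribute, and their arguments add up to $u$. Lemma \ref{lem43} and (\ref{eq41}) give
\begin{equation}\label{eq42}
\Vert u-\Sigma(c(u,\tau))\Vert_j\le R .
\end{equation}
When $\tau\in[-1,0]$, (\ref{eq42}) holds with $j=0$, because $D(\tau^-\ell)-D(0)\in S_0$.

So $\Phi(u,\tau):=u-\Sigma(c(u,\tau))$ takes its values in a fixed compact ball $B$ of $E$. By Lemma \ref{lem21}, a connected set of zeros of $\Sigma\circ c$ joins $\tau=h$ to $\tau=-1$. It lies in the relatively open subset $O$ of $B\times[-1,h]$ where $|\Sigma\circ c|<\epsilon$ and $\Vert\Sigma\circ c\Vert_j<1$ for all $j\le h$. Since $O$ is locally path-connected, it contains a path from $\tau=h$ to $\tau=-1$.

Along this path (\ref{eq42}) gives $\Vert u\Vert_j\le R+1$, for the index $j$ attached to $\tau$. So $\#c\le N_1$ by Lemma \ref{lem43} and (\ref{eq41}). At the end of the path the chain contains $[0,\ell]$. At its origin all the intervals have length at most $2^{-h}\ell$. By the choice of $h$ we can let them grow from their left end points while keeping $|\Sigma|\le\epsilon$. This growth, followed by the path, is the family $\gamma$.
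\end{proof}

The length $L(\gamma(\tau))$ need not be monotone. We correct this by using two copies of $\gamma$.

\begin{proof}[Proof of Theorem \ref{th41}]
Let $\gamma$ be given by Lemma \ref{lem44} for $\epsilon/3$. We take $\delta:=\ell/q$, with an integer $q\ge6$ so large that $|D(t)-D(0)|\le\epsilon/3$ on $[0,6\delta]$. Let $f\ge0$ be continuous, piecewise affine and constant on no interval, with $f(0)=0$, $f(1)\ge\ell$ and $|f-L\circ\gamma|\le\delta$. For $0\le i\le q$ let $\tau_i$ be the first point where $f=i\delta$.

For $0\le i<q$ there is a path in $[0,1]^2$ from $(\tau_i,0)$ to $(0,\tau_{i+1})$ along which
\begin{equation}\label{eq43}
i\delta\le f(\tau)+f(\tau')\le(i+1)\delta .
\end{equation}
For $i=0$ it is a segment. For $i\ge1$ we apply Lemma \ref{lem22} to $1-f/(i\delta)$ on $[0,\tau_i]$, run backwards, and to $f/((i+1)\delta)$ on $[0,\tau_{i+1}]$. We obtain a path on which $f(\tau)/(i\delta)+f(\tau')/((i+1)\delta)=1$, and this implies (\ref{eq43}).

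We exchange the two coordinates when $i$ is odd, and we parametrize the $i$-th path by $\mu\in[i\delta,(i+1)\delta]$. The paths then form a single path $(\tau(\mu),\tau'(\mu))$, $\mu\in[0,\ell]$, starting at $(0,0)$. The chain $\hat c(\mu):=\gamma(\tau(\mu))+\gamma(\tau'(\mu))$ satisfies $L(\hat c(0))=0$ and $|L(\hat c(\mu))-\mu|\le3\delta$. Hence $b(\mu):=\mu-L(\hat c((\mu-3\delta)^+))$ lies in $[0,6\delta]$. The family $c(\mu):=\hat c((\mu-3\delta)^+)+([0,b(\mu)])$ proves the theorem with $N_d:=2N_1+1$.
\end{proof}

\section{A continuous family of almost minimizers}
In this section we assume (A1, A2). The letter $C$ and the word ``bounded'' refer to constants which depend only on $n$, the norm, $r$ and $M$.

We use the following remark repeatedly. Suppose that, outside $j$ intervals of length at most $1$, the difference of two functions is locally constant with values in $\Z^n$. Then the values of $V$ along them agree outside a set of measure $j(1+r)$, so the two integrals of $V$ differ by at most $2Mj(1+r)$. For elements of $\Lambda_{\ell,w}$ the intervals are counted in one period. Similarly, a change of the initial history modifies $J$ by at most $2Mr$.

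For each $Q=(\ell,w)$, with an integer $\ell\ge1$ and $w\in\Z^n$, we fix $y_Q\in\Lambda_{\ell,w}$ such that $J_\ell(y_Q)\le\inf_{\Lambda_{\ell,w}}J_\ell+1$. We set $\rho_Q:=w/\ell$ and
\[
e_Q(t):=\tfrac12|y_Q'(t)-\rho_Q|^2+V(t,(y_Q)_t,y_Q'(t)),\qquad H_Q:=\int_0^\ell e_Q(t)\,dt .
\]
Thus $H_Q=J_\ell(y_Q)-\frac\ell2|\rho_Q|^2$.

\begin{lemma}\label{lem51}
For all $Q$ and all $t\in\R$ we have $\int_t^{t+1}|y_Q'-\rho_Q|^2\le C$. Hence $\int_t^{t+1}|e_Q|\le C$ and $|H_Q|\le C\ell$.
\end{lemma}
\begin{proof}
Let $I_j:=[t+j,t+j+1]$ and $v_j:=\int_{I_j}y_Q'$ for $0\le j<\ell$. The modifications below are repeated in each period.

Replacing $y_Q$ by its chord on $I_0$ lowers the kinetic part of $J_\ell$ by $\frac12\int_{I_0}|y_Q'-v_0|^2$. By the remark above and the choice of $y_Q$, this quantity is bounded.

Now let $1\le j<\ell$, and let $e$ be a vector of the canonical basis or its opposite. We add to $y_Q$ the function which goes affinely from $0$ to $e$ on $I_0$, returns affinely to $0$ on $I_j$, and is locally constant elsewhere. The kinetic part changes by $e\cdot(v_0-v_j)+|e|^2$, and the integral of $V$ by a bounded amount. So $e\cdot(v_0-v_j)\ge-C$ for all these $e$, and $|v_0-v_j|\le C$. Since $\rho_Q$ is the mean of the $v_j$, we get $|v_0-\rho_Q|\le C$.
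\end{proof}

We apply Theorem \ref{th41}, with $d=n+1$ and $\epsilon=1$, to
\[
D_Q(t):=\Big(y_Q(t)-t\rho_Q,\ \int_0^te_Q-\frac t\ell H_Q\Big),\qquad t\in[0,\ell],
\]
and we denote by $c_Q(\mu)$ the family obtained.

Let $T\ge1$ and $\xi,\zeta\in\R^n$. We set $\rho:=(\zeta-\xi)/T$ and
\[
\lambda_Q:=\eta(T+2-\ell)\prod_{i=1}^n\eta(\ell\rho^i-w^i).
\]
These functions of $(T,\xi,\zeta)$ form a locally finite continuous partition of unity. We call $Q$ \emph{active} when $\lambda_Q\ne0$. At most $2^{n+1}$ indices are active, and they satisfy
\begin{equation}\label{eq51}
T+1<\ell<T+3,\qquad |\rho_Q-\rho|\le C/\ell .
\end{equation}
For an $H^1$ arc $x$ from $\xi$ to $\zeta$ on $[0,T]$, preceded by any history, we set
\[
\mathcal E(x):=\int_0^T\big(\tfrac12|x'-\rho|^2+V(t,x_t,x')\big)\,dt=J(x)-\tfrac T2|\rho|^2 .
\]

\begin{lemma}\label{lem52}
For every such $x$ and every active $Q$ we have $H_Q\le\mathcal E(x)+C$.
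\end{lemma}
\begin{proof}
Let $y\in\Lambda_{\ell,w}$ be equal to $x$ on $[0,T]$ and affine on $[T,\ell]$. On $[T,\ell]$ we have $y'-\rho=(w-\ell\rho)/(\ell-T)$, which is bounded by (\ref{eq51}). The mean of $y'$ is $\rho_Q$, so $\int_0^\ell|y'-\rho_Q|^2\le\int_0^\ell|y'-\rho|^2$. Therefore $H_Q\le1+J_\ell(y)-\frac\ell2|\rho_Q|^2\le\mathcal E(x)+C$.
\end{proof}

We now build the arc $X=X_{T,\xi,\zeta}$ in three steps.

\vskip1mm
\noindent\emph{First step: placing pieces end to end.} We number once and for all, by $\nu\in\N$, the entries of all the families $c_Q$. If $\nu$ belongs to $c_Q$, we write $y_\nu:=y_Q$ and $e_\nu:=e_Q$, and $[a_\nu,b_\nu]$ is the corresponding interval of $c_Q(\lambda_QT)$. The sum of the lengths of these intervals is $T$. Only a bounded number of them have positive length, and these come from active indices. We set
\[
t_\nu:=\sum_{i<\nu}(b_i-a_i),\qquad \theta_\nu:=t_\nu-a_\nu,\qquad
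z_\nu:=\xi-y_\nu(a_\nu)+\sum_{i<\nu}(y_i(b_i)-y_i(a_i)).
\]
These are continuous functions of $(T,\xi,\zeta)$. The formula $\bar x(t):=y_\nu(t-\theta_\nu)+z_\nu$ on $[t_\nu,t_{\nu+1}]$ defines a continuous arc on $[0,T]$ with $\bar x(0)=\xi$. Theorem \ref{th41}, (\ref{eq51}) and $|H_Q|\le C\ell$ give
\begin{equation}\label{eq52}
|\bar x(T)-\zeta|\le\Big|\sum_Q\lambda_QT(\rho_Q-\rho)\Big|+C\le C,
\end{equation}
\begin{equation}\label{eq53}
\sum_\nu\int_{a_\nu}^{b_\nu}e_\nu\le\sum_Q\lambda_Q\frac T\ell H_Q+C\le\sum_Q\lambda_QH_Q+C .
\end{equation}

\vskip1mm
\noindent\emph{Second step: rounding the translations.} The Lagrangian is invariant only under integer translations. So, for $t\in[t_\nu,t_{\nu+1})$, we set
\[
\theta(t):=\Big\lfloor\theta_\nu+\frac tT\Big\rfloor,\qquad
z(t):=\Big\lfloor z_\nu+(\theta(t)-\theta_\nu)\rho+\frac tT(1,\dots,1)\Big\rfloor,
\]
where the integer part is taken in each coordinate, and $\hat x(t):=y_\nu(t-\theta(t))+z(t)$. The terms $t/T$ make the jumps move continuously with the data.

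On $[t_\nu,t_{\nu+1})$ the function $\theta$ jumps at most once. While $\theta$ is constant, each coordinate of $z$ jumps at most once. Thus $[0,T]$ is divided into a bounded number of intervals, called \emph{cells}, on which $(\nu,\theta,z)$ is constant. We have $|\theta-\theta_\nu|\le1$, so Lemma \ref{lem51} and (\ref{eq51}) give
\begin{equation}\label{eq54}
|\hat x(t)-\bar x(t)|\le\Big|\int_{t-\theta}^{t-\theta_\nu}(y_\nu'-\rho)\Big|+C\le C .
\end{equation}

\vskip1mm
\noindent\emph{Third step: removing the jumps.} For an end point $u$ of a cell, let $\Delta(u):=\hat x(u+)-\hat x(u-)$, with the conventions $\hat x(0-):=\xi$ and $\hat x(T+):=\zeta$. These jumps are bounded by (\ref{eq52}) and (\ref{eq54}). Let $I(u):=[u-u/T,\,u-u/T+1]$. This interval has length $1$, contains $u$, and is contained in $[0,T]$. We define $X$ by
\begin{equation}\label{eq55}
X(0)=\xi,\qquad X'=\hat x'+\sum_u\Delta(u)1_{I(u)},
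\end{equation}
where $\hat x'$ is the derivative inside the cells. Then $X(T)=\zeta$, and $X=\hat x$ outside the intervals $I(u)$.

\begin{lemma}\label{lem53}
$X'$, extended by $0$, depends continuously on $(T,\xi,\zeta)$ in $L^2(\R,\R^n)$.
\end{lemma}
\begin{proof}
We fix $(\nu,\theta,z)\in\N\times\Z\times\Z^n$ and we set $y:=y_\nu(\cdot-\theta)+z$. This function does not depend on $(T,\xi,\zeta)$. The corresponding cell is defined by finitely many lower and upper bounds on $t$, which are continuous in $(T,\xi,\zeta)$. Let $\alpha$ be the largest lower bound and $\beta$ the smallest upper bound. We set
\[
G_{\nu,\theta,z}:=y'1_{[\alpha,\beta]}+y(\alpha)1_{I(\alpha)}-y(\beta)1_{I(\beta)}\quad\text{if }\alpha\le\beta,
\]
and $G_{\nu,\theta,z}:=0$ otherwise. The first expression vanishes when $\alpha=\beta$, so $G_{\nu,\theta,z}$ is continuous with values in $L^2$. Formula (\ref{eq55}) reads
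\[
X'=\zeta1_{I(T)}-\xi1_{I(0)}+\sum G_{\nu,\theta,z}.
\]
This sum is locally finite, because the partition of unity is locally finite and $\theta_\nu$, $z_\nu$, $\rho$ are locally bounded.
\end{proof}

\begin{lemma}\label{lem54}
For any history preceding $X$ we have $\mathcal E(X)\le\sum_Q\lambda_QH_Q+C$.
\end{lemma}
\begin{proof}
Let $W$ be the set of the $t\in[0,T]$ at distance at most $r+1$ from an end point of a cell. It is covered by a bounded number of unit intervals. By Lemma \ref{lem51}, (\ref{eq51}) and (\ref{eq55}), the integral $\int_W|X'-\rho|^2$ is bounded. For $t\notin W$ we have $X=y_\nu(\cdot-\theta)+z$ on a neighborhood of $[t-r,t]$, with $\theta\in\Z$ and $z\in\Z^n$. Using (A1) and (A2) we obtain
\[
\mathcal E(X)\le\sum_{\text{cells }[\alpha,\beta]}\ \int_{\alpha-\theta}^{\beta-\theta}\big(\tfrac12|y_\nu'-\rho|^2+V(t,(y_\nu)_t,y_\nu')\big)\,dt+C .
\]
In each term we replace $\rho$ by the corresponding $\rho_Q$. The error is at most $\frac CT\int(1+|y_\nu'-\rho_Q|)$, taken over an interval of length at most $T$, so it is bounded. The integrand is now $e_\nu$. Next we replace $\theta$ by $\theta_\nu$ in the limits. They move by at most $1$, so the error is bounded by Lemma \ref{lem51}. The sum has become $\sum_\nu\int_{a_\nu}^{b_\nu}e_\nu$, and we conclude by (\ref{eq53}).
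\end{proof}

\section{The critical points and the sublevel sets of the action}
In this section we assume (A1, A2, A3), and $k$ is fixed.

\begin{lemma}\label{lem61}
$J_k\in C^1(\Lambda_k,\R)$, and its critical points are the $k$-periodic solutions of (\ref{eq31}).
\end{lemma}
\begin{proof}
By (A3) and dominated convergence, $J_k$ has the G\^ateaux differential
\[
DJ_k(x)\cdot h=\int_0^k(D_2F[t]\cdot h_t+D_3F[t]\cdot h'(t))\,dt .
\]
A convergent sequence in $\Lambda_k$ converges uniformly, and it has a subsequence whose derivatives converge almost everywhere and are dominated in $L^2$. Along this subsequence $D_2F[\cdot]$ converges in $L^1([0,k],\CC^*)$ and $D_3F[\cdot]$ converges in $L^2$. So $J_k$ is of class $C^1$.

We set $g(t,\theta):=\mathcal R_n(D_2F[t])(\theta)$ and $A(t):=\int_t^{t+r}g(s,t-s)\,ds$. The function $D_2F[\cdot]$ is a limit of step functions in $L^1_{\rm loc}(\R,\CC^*)$. For a step function, $g$ is measurable and $A$ is continuous. Since $|\mathcal R_n(L)(\theta)|\le\Vert L\Vert$, both properties pass to the limit. As in \cite{BK}, formula (\ref{eq21}) and Fubini's theorem give
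\[
DJ_k(x)\cdot h=\int_0^k\big(g(t,0)\cdot h(t)+(D_3F[t]-A(t))\cdot h'(t)\big)\,dt .
\]
So $x$ is critical if and only if $D_3F[t]-A(t)-\int_0^tg(s,0)\,ds$ is almost everywhere constant on $\R$. In that case $D_3F[t]$ agrees almost everywhere with a continuous function. By (A3), $v\mapsto D_3F(t,x_t,v)$ is bijective, and its inverse is jointly continuous in $t$ and its argument. Hence $x\in C^1$, the function $g(\cdot,0)$ is continuous, and (\ref{eq31}) holds. The converse follows by integration of (\ref{eq31}).
\end{proof}

Let $E_j\subset\Lambda_k$ be the space of the trigonometric polynomials of degree at most $j$, and let $E_\infty:=\Lambda_k$.

\begin{lemma}\label{lem62}
Let $j_i\in\N\cup\{\infty\}$ tend to $\infty$, and let $x^i\in E_{j_i}$. Assume that $J_k(x^i)$ is bounded and that the restriction of $DJ_k(x^i)$ to $E_{j_i}$ tends to $0$ in norm. Then, after translations by $\Z^n$, a subsequence converges to a critical point of $J_k$.
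\end{lemma}
\begin{proof}
We may assume $x^i(0)\in[0,1]^n$. By (A2) the sequence is bounded in $H^1$, so a subsequence converges weakly and uniformly to some $x$. Let $p^i$ be the orthogonal projection of $x$ on $E_{j_i}$. Then $p^i\to x$ in $H^1$, and $DJ_k(x^i)\cdot(x^i-p^i)\to0$. The term containing $D_2F$ tends to $0$ by uniform convergence. Therefore
\[
\int_0^kD_3F(t,x^i_t,(x^i)')\cdot((x^i)'-x')\,dt\to0 .
\]
The same holds with $D_3F(t,x^i_t,x')$ as the first factor, since this factor converges strongly in $L^2$. Subtracting and using (A3), we get $(x^i)'\to x'$ in $L^2$. Then $DJ_k(x)$ vanishes on all trigonometric polynomials, so it is zero.
\end{proof}

In particular $J_k$ satisfies the Palais-Smale condition on $\Lambda_k/\Z^n$. Its set of critical values is closed and, since $J_k$ is bounded below, $m_k$ is attained. The deformations of Lemma \ref{lem23} lift to $\Lambda_k$. Below, \emph{invariant} and \emph{equivariant} refer to both $\sigma$ and $\Z^n$.

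Let $\mathcal F_j:\Lambda_k\to E_j$ be the convolution with the Fej\'er kernel. It is equivariant.

\begin{lemma}\label{lem63}
Let $b\in\R$ and $\epsilon>0$. For $j$ large enough we have
\[
J_k((1-\tau)x+\tau\mathcal F_jx)\le J_k(x)+\epsilon\quad\text{for all }x\in J_k^b,\ \tau\in[0,1].
\]
\end{lemma}
\begin{proof}
We may assume $x(0)\in[0,1]^n$, so that $x$ stays in a bounded subset of $H^1$. The function $y:=(1-\tau)x+\tau\mathcal F_jx$ is the convolution of $x$ with a probability measure $\omega$ on $[-k/2,k/2]$. Since $F$ is convex in $v$, Jensen's inequality gives
\[
J_k(y)-J_k(x)\le\int\!\!\int_0^k\big(V(t+u,y_{t+u},x'(t))-V(t,x_t,x'(t))\big)\,dt\,d\omega(u).
\]
The integrand is at most $2M$. We first fix $R$ such that the set $\{|x'|>R\}$ contributes at most $\epsilon/3$ for all $x$. All the functions $x$ and $y$ are equicontinuous, and their segments lie in one compact subset of $\CC$. Moreover $y\to x$ uniformly as $j\to\infty$, uniformly in $(x,\tau)$. By the uniform continuity of $V$ on compact sets, there is $\delta>0$ such that the region $|x'|\le R$, $|u|\le\delta$ contributes at most $\epsilon/3$ for large $j$. Finally $\omega(\{|u|>\delta\})\to0$ uniformly in $\tau$.
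\end{proof}

\begin{lemma}\label{lem64}
Let $a>m_k$ be a regular value of $J_k$. There is an invariant smooth finite-dimensional manifold with boundary $Y\subset J_k^a$ such that $Y/\Z^n$ is compact and the inclusion $Y\to J_k^a$ is an equivariant homotopy equivalence.
\end{lemma}
\begin{proof}
We take $\epsilon>0$ such that $[a-5\epsilon,a+5\epsilon]$ contains no critical value of $J_k$. For $j$ large, this interval contains no critical value of $J_k|_{E_j}$ by Lemma \ref{lem62}, and Lemma \ref{lem63} holds with $b=a$.

The function $J_k|_{E_j}$ is proper on $E_j/\Z^n$. Let $f$ be its convolution with a smooth probability density on $E_j$ which is radial for the $H^1$ norm. Then $f$ is smooth, invariant, and proper on $E_j/\Z^n$. If the support of the density is small enough, then $|f-J_k|\le\epsilon$ wherever one of these functions is at most $a+5\epsilon$, and $f$ has no critical value in $[a-4\epsilon,a+4\epsilon]$. We consider the equivariant mappings
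\[
Y:=f^{a-\epsilon}\hookrightarrow J_k^a\xrightarrow{\ \mathcal F_j\ }f^{a+2\epsilon}\hookrightarrow J_k^{a+3\epsilon}.
\]
The segments of Lemma \ref{lem63} show that the composite of two consecutive arrows is equivariantly homotopic to an inclusion. By Lemma \ref{lem23} (i), both inclusions are equivariant homotopy equivalences. So $\mathcal F_j$ has a right and a left equivariant homotopy inverse. Hence it is an equivariant homotopy equivalence, and so is the first arrow.
\end{proof}

\section{Proof of the main results}
\begin{proof}[Proof of Theorem \ref{th34}]
By Lemmas \ref{lem52} and \ref{lem54} we have $J(X_{T,\xi,\zeta})\le J(x)+C$ for every arc $x$ from $\xi$ to $\zeta$, whatever the histories. Together with Lemma \ref{lem53} this proves (i).

Let $x\in\Lambda_{k,w}$ and $T\in[1,k]$. Let $x^T\in\Lambda_{k,w}$ be equal to $X_{T,x(0),x(T)}$ on $[0,T]$ and to $x$ on $[T,k]$. It depends continuously on $(x,T)$. On $[0,T]$ we use the inequality above, and on $[T+r,k]$ the integrands of $x^T$ and $x$ coincide. Hence
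\begin{equation}\label{eq71}
J_k(x^T)\le J_k(x)+C .
\end{equation}
The function $x^k$ depends only on $q=x(0)$, and we denote it by $Z(q)$. We claim that
\begin{equation}\label{eq72}
J_k(Z(q))\le\inf_{\Lambda_{k,w}}J_k+C\quad\text{for all }q\in\R^n .
\end{equation}
Indeed, let $y$ be a translate of $y_{(k,w)}$ by $\Z^n$ with $|y(0)-q|\le C$, and let $h(t):=(q-y(0))\sum_{j\in\Z}\eta(2(t-jk))$. Adding $h$ to $y$ changes the kinetic part by $\int_0^k\big((y'-w/k)\cdot h'+\frac12|h'|^2\big)$, which is bounded by Lemma \ref{lem51}. So $J_k(y+h)\le\inf J_k+C$, and (\ref{eq71}) applied to $y+h$ gives (\ref{eq72}).

The homotopy $\mathcal H$ has three stages. First we follow the segment from $x$ to $x^1$. These functions differ only on $[0,1]+k\Z$ and the kinetic part is convex, so along the segment $J_k\le\max\{J_k(x),J_k(x^1)\}+2M(1+r)$. Next we follow $x^T$ for $T\in[1,k]$. Finally we follow $Z((1-\tau)x(0))$ for $\tau\in[0,1]$. By (\ref{eq71}) and (\ref{eq72}) the action never exceeds $J_k(x)+C$. We take for $C_0$ a positive constant which is valid in both (i) and (ii).
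\end{proof}

The next lemma shows that a gap at period $k$ constrains the problem at period $1$.

\begin{lemma}\label{lem71}
Assume (A1, A2, A3). Let $k\ge1$ and $a\ge m_k$, and suppose that $[a,a+C_0]$ contains no critical value of $J_k$ on $\Lambda_k$. Then:
\begin{itemize}
\item[(i)] $\chi(J_1^{a/k}/\Z^n)=0$;
\item[(ii)] if $k$ is a power of a prime, then $a\ge km^*$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $m_k$ is a critical value, $a>m_k$. The inclusion $J_k^a\to J_k^{a+C_0}$ is a homotopy equivalence by Lemma \ref{lem23} (i). It is homotopic to a constant by Theorem \ref{th34} (ii). So $J_k^a$ is contractible, and so is the manifold $Y$ of Lemma \ref{lem64}. The fixed point set of $\sigma$ in $J_k^a$ is $J_1^{a/k}$. Hence $Y^\sigma/\Z^n$ is homotopy equivalent to $J_1^{a/k}/\Z^n$.

(i) The mean value $x\mapsto\frac1k\int_0^kx$ commutes with $\Z^n$. Since $Y$ is contractible, it induces a homotopy equivalence $Y/\Z^n\to\R^n/\Z^n$. The mean value is unchanged by $\sigma$, so $\sigma$ acts as the identity on the homology of $Y/\Z^n$. Its Lefschetz number is therefore $\chi(\R^n/\Z^n)=0$. If $\sigma x=x+w$ with $x\in\Lambda_k$, then $kw=0$. So the fixed point set of $\sigma$ in $Y/\Z^n$ is $Y^\sigma/\Z^n$, and Lemma \ref{lem24} (i) gives the result.

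(ii) Let $k$ be a power of $p$. By Lemma \ref{lem24} (ii), the mapping $x\mapsto x(0)$ from $Y^\sigma$ to $\R^n$ is an isomorphism in mod $p$ homology. It commutes with the covering actions of $\Z^n$. By the Cartan-Leray spectral sequence, $Y^\sigma/\Z^n\to\R^n/\Z^n$ is also an isomorphism in mod $p$ homology. A torus minus a point has no homology in degree $n$, so this mapping is onto. Thus every $q\in\R^n$ is the value at $0$ of an element of $J_1^{a/k}$, and $m^*\le a/k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th31}]
By (A4) and Lemma \ref{lem62}, the minimizers of $J_1$ form a nonempty finite subset of $\Lambda_1/\Z^n$, and $m$ is an isolated critical value. Let $m'\in(m,\infty]$ be the infimum of the other critical values. For $b\in(m,m')$, Lemma \ref{lem23} (ii) shows that $J_1^b/\Z^n$ retracts by deformation onto this finite set. Therefore
\begin{equation}\label{eq73}
\chi(J_1^b/\Z^n)\ge1\quad\text{for all }b\in(m,m').
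\end{equation}
The retraction also shows that two distinct minimizers in $\Lambda_1$ cannot be joined inside $J_1^b$. But $J_1$ is bounded on the segment between a minimizer and one of its integer translates. So $m'<\infty$, and $m'$ is a critical value.

A $1$-periodic solution is $k$-periodic, so $km$ and $km'$ are critical values of $J_k$. If $[a,a+C_0]\subset[km,km']$ contained no critical value, we would have $m<a/k<m'$ and $a>m_k$. Lemma \ref{lem71} (i) would then contradict (\ref{eq73}). This proves the assertion on intervals. If the critical values in $[km,km']$ are finite in number, two consecutive ones differ by at most $C_0$, and the count follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor32}]
If (A4) fails, there are infinitely many classes of $1$-periodic solutions, and all the numbers $P(k)$ and $\Pi(N)$ are infinite. Otherwise Theorem \ref{th31} gives $P(k)\ge ck$ with $c:=(m'-m)/C_0$, since $J_k$ is constant on each class.

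A class whose least positive integer period is $d$ is counted in $P(k)$ exactly when $d$ divides $k$. Hence, for every integer $N\ge1$,
\[
\frac c2N^2\le\sum_{k\le N}P(k)=\sum_{j\ge1}\Pi(N/j).
\]
Suppose that $\gamma:=\limsup\Pi(N)/N^2$ is finite. Then $\Pi(s)/s^2$ is bounded on $(0,\infty)$. We divide by $N^2$ and apply Fatou's lemma, the terms being dominated by a multiple of $j^{-2}$. This gives $c/2\le\gamma\pi^2/6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th33}]
If $[a,a+C_0]\subset[m_k,km^*]$, then $a<km^*$. So the first assertion follows from Lemma \ref{lem71} (ii).

Next, $m_k/k\to m_*$. Indeed, for a fixed $\ell$ we may follow a minimizer of $J_\ell$ during $\lfloor k/\ell\rfloor$ periods and then stay at rest until time $k$. This gives $\limsup_km_k/k\le m_\ell/\ell$. If $m_*<m^*$, we obtain (ii) by dividing the first assertion by $k$ and letting $k\to\infty$ through the primes.

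If $m_*=m^*$, then $m_k=km$ for all $k$, and $\inf\{J_1(x):x\in\Lambda_1,\ x(0)=q\}=m$ for all $q$. This infimum is attained by the direct method, since $F$ is coercive and convex in $v$. A function which attains it minimizes every $J_k$, and (i) holds.
\end{proof}

\end{document}
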